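# Sharp limits on the estimation efficiency of maximin designs for discriminating between nested models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dette, Pepelyshev, Shpilev and Wong found numerically that their maximin designs for discriminating between nested dose-response models also estimate the parameters well. We determine how much of this can be guaranteed, for continuous designs and a fixed nominal parameter value. When the criterion compares all consecutive models in a chain with $0,1,\dots,m$ parameters, we obtain the exact worst-case $D$-efficiency of a maximin design in each model, over all choices of the regression functions. For the largest model it is $2^{-1/2}$ if $m=4$, and $(\mathrm e+o(1))(\log m)/m$ as $m\to\infty$. Both values remain sharp for Chebyshev systems. Over all regression functions, no other selection or weighting of comparisons between nested models that differ by one parameter has a better guarantee for the largest model. The four comparisons used in the toxicology study guarantee no positive $D$-efficiency over the class of Chebyshev systems. For the toxicology models themselves, with an exponential nominal curve, the efficiencies of any design for detecting a plateau and for estimating the exponential model sum to at most $1+o(1)$ as the dose range grows.

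## 1. Introduction

An experiment that is used to choose among nested regression models usually has to provide the estimates in the chosen model as well. A common approach is to maximize the smallest efficiency for the tests between the models and to check the estimation efficiency afterwards. This paper asks how badly that check can turn out. We consider continuous, non-sequential designs and independent homoscedastic errors. Non-linear models are linearized at a fixed nominal parameter value.

Designs for both purposes go back at least to Hill *et al.* [9]. Atkinson and Cox [1] and Läuter [14] combined the criteria for several models in a product, and Dette [3] characterized the optimal designs for products of variances geometrically. For polynomial regression, Dette [4, 5] found explicit discrimination designs under $p$-mean and maximin criteria, and Dette and Franke [6] maximized a minimum of $D$- and $D_1$-efficiencies. Fourier regression was treated by Dette and Haller [7], and combinations of $c$- and $D$-optimality in dose-response studies by Holland-Letz [10]. In this literature, estimation efficiencies are evaluated for particular regression functions. Inequalities between efficiencies that hold for all regression functions were studied by Atwood [2]. For maximin discriminating designs, the only such bound known to us is the elementary bound $1/m$ recalled in Section 3.

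Our starting point is the paper of Dette *et al.* [8] on a class of nested models from toxicology. They used the Chebyshev property of these models to find locally optimal discrimination designs, and they computed maximin designs for four comparisons. In their examples, the maximin designs have $D$-efficiency between 0.917 and 0.972 in the largest model and between 0.525 and 0.786 in the two-parameter model. We determine how far this observation can be turned into a theorem. For their four comparisons, the Chebyshev property alone guarantees no positive $D$-efficiency. For a complete chain of comparisons there is a positive guarantee, which we compute exactly. It equals $2^{-1/2}$ for the largest of four models and decays like $\mathrm e(\log m)/m$ for the largest of $m$ models.

Section 2 introduces the criteria. In Section 3 we give the exact bounds and show that, for the largest model, other maximin discrimination criteria cannot improve them. Section 4 treats Chebyshev systems and $p$-means. In Section 5 we return to the dose-response models and prove a bound that applies to every design. Section 6 concludes, and the proofs are in the Appendix.

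## 2. Nested models and discrimination criteria

Let $m\ge2$ and $[k]=\{1,\dots,k\}$. A *regression system* is a vector $f=(f_1,\dots,f_m)^\top$ of linearly independent continuous functions on a compact design space. In a non-linear model, $f$ is the gradient of the mean response at the nominal parameter value. A set $A\subset[m]$ denotes the submodel with regression functions $f_i$, $i\in A$.

A design $\xi$ is a probability measure with finite support. Its information matrix is $M(\xi)=\int ff^\top\,\mathrm d\xi$, with principal submatrices $M_A(\xi)$. Its $D$-efficiency in model $A$ is
$$
\operatorname{eff}_D^A(\xi)=\Bigl(\frac{\det M_A(\xi)}{\max_\zeta\det M_A(\zeta)}\Bigr)^{1/|A|}.
$$

A *comparison* $(A,j)$, where $j\notin A$, tests the $j$th parameter in model $A\cup\{j\}$. The information and the efficiency for this test are
$$
C_{A,j}(\xi)=\min_{g\in\operatorname{span}\{f_i:\,i\in A\}}\int(f_j-g)^2\,\mathrm d\xi,
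\qquad
\operatorname{eff}_{A,j}(\xi)=\frac{C_{A,j}(\xi)}{\max_\zeta C_{A,j}(\zeta)}. \tag{2.1}
$$
For a non-singular design, $1/C_{A,j}$ is the standardized asymptotic variance of the tested parameter, so these are the efficiencies used in [8]. The function $C_{A,j}$ is a minimum of non-decreasing linear functions of $M$. It is therefore non-decreasing, homogeneous, superadditive and upper semicontinuous, and all the optimal designs below exist.

Given a non-empty set $\mathcal E$ of comparisons and weights $\tau_{A,j}>0$, a *maximin design* maximizes
$$
\min_{(A,j)\in\mathcal E}\ \operatorname{eff}_{A,j}(\xi)/\tau_{A,j}. \tag{2.2}
$$
Write $C_i=C_{[i-1],i}$ and $\operatorname{eff}_i=\operatorname{eff}_{[i-1],i}$. The *chain criterion* is the special case
$$
\min_{1\le i\le m}\operatorname{eff}_i(\xi). \tag{2.3}
$$
If $f_1\equiv1$, then $\operatorname{eff}_1\equiv1$, and (2.3) is a criterion of the type used in [5] to identify the degree of a polynomial. Discrimination and estimation are linked by the Gram determinant identity
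$$
\det M_{[k]}(\xi)=C_1(\xi)\cdots C_k(\xi). \tag{2.4}
$$

The largest model in [8] has mean response $a\{c-(c-1)\mathrm e^{-bt^d}\}$ for $t\in[0,T]$. The maximin designs there are computed at $c=0$, $d=1$. At this point the derivatives with respect to $a,b,c,d$ are, up to constant factors,
$$
f_1=\mathrm e^{-bt},\qquad f_2=t\mathrm e^{-bt},\qquad f_3=1-\mathrm e^{-bt},\qquad f_4=t\log(t)\,\mathrm e^{-bt}. \tag{2.5}
$$
Thus $\{1,2\}$ is the exponential model, $\{1,2,3\}$ adds a plateau and $\{1,2,4\}$ adds a shape parameter. The criterion of [8] is
$$
\min\bigl\{\operatorname{eff}_{\{1,2\},3},\ \operatorname{eff}_{\{1,2\},4},\ \operatorname{eff}_{\{1,2,4\},3},\ \operatorname{eff}_{\{1,2,3\},4}\bigr\}. \tag{2.6}
$$

Recall that $k$ continuous functions form a *Chebyshev system* on an interval if every non-trivial linear combination of them has at most $k-1$ zeros [12]. We call $f$ a *Chebyshev chain* if $f_1,\dots,f_k$ form a Chebyshev system on $[0,T]$ for each $k\le m$.

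## 3. Efficiencies of maximin designs for estimating the parameters

Let $\alpha$ be the maximum of (2.3). Averaging optimal designs for the $m$ comparisons shows that $\alpha\ge1/m$. By (2.4), every design satisfies $\operatorname{eff}_D^{[k]}\ge\min_i\operatorname{eff}_i$, so a maximin design has $D$-efficiency at least $1/m$ in each model of the chain. The same inequality shows that including these $D$-efficiencies in the minimum (2.3) would leave the criterion unchanged.

The sharp bound involves a function $Q$ that agrees with $x^x$ at the positive integers. Put $Q(x)=1$ for $x\le1$ and, for integers $h\ge1$,
$$
Q(h+\lambda)=
\begin{cases}
\bigl(h/(1-\lambda)\bigr)^h, & 0\le\lambda\le 1/(h+1),\\[2pt]
\lambda(h+1)^{h+1}, & 1/(h+1)\le\lambda\le1 .
\end{cases} \tag{3.1}
$$
This function is continuous and non-decreasing.

**Theorem 3.1.** *Let $\xi$ maximize the chain criterion (2.3) in any regression system, with value $\alpha$. Then, for $1\le k\le m$,*
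$$
\operatorname{eff}_D^{[k]}(\xi)\ \ge\ \alpha\,Q\bigl(1/\alpha-m+k\bigr)^{1/k}. \tag{3.2}
$$
*For each $k$ and each $\alpha\in[1/m,\,1/(m-k+1)]$, there are a regression system with maximin value $\alpha$ and a maximin design for which equality holds.*

For $k=m$, the bound is attained at every possible value of $\alpha$. For example, if $m=4$ and $\alpha=0.7$, the least possible $D$-efficiency in the largest model is about 0.805. Minimizing over $\alpha$ leads to the constants
$$
\gamma_{k,m}=\min_{1\le x\le k}\ \frac{Q(x)^{1/k}}{x+m-k}. \tag{3.3}
$$
The next result shows that these constants cannot be improved by choosing well among the maximin designs. For the largest model, changing the comparisons or their weights does not help either.

**Theorem 3.2.** *Let $1\le k\le m$ and $\varepsilon>0$.*

(a) *Every maximin design for (2.3) satisfies $\operatorname{eff}_D^{[k]}\ge\gamma_{k,m}$. There is a regression system in which every maximin design for (2.3) satisfies $\operatorname{eff}_D^{[k]}\le\gamma_{k,m}+\varepsilon$.*

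(b) *For every set $\mathcal E$ of comparisons and every choice of weights, there is a regression system in which every maximin design for (2.2) satisfies $\operatorname{eff}_D^{[m]}\le\gamma_{m,m}+\varepsilon$.*

Table 1 lists some values, which are computed as described in Section A.2. Up to the middle of the chain there is a simple formula:
$$
\gamma_{k,m}=\frac1{m-k+1}\qquad\text{if } k\le\frac{m+1}2. \tag{3.4}
$$
For four parameters, the remaining values are $\gamma_{3,4}=\frac49(\frac43)^{1/3}$ and $\gamma_{4,4}=2^{-1/2}$.

**Table 1.** Worst-case $D$-efficiency $\gamma_{k,m}$ in the $k$th of $m$ nested models

| $m$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| 2 | 0.500 | 0.919 | | | |
| 3 | 0.333 | 0.500 | 0.794 | | |
| 4 | 0.250 | 0.333 | 0.489 | 0.707 | |
| 5 | 0.200 | 0.250 | 0.333 | 0.471 | 0.644 |

## 4. Chebyshev systems and other means of the efficiencies

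The extremal systems of Section 3 have several explanatory variables. One might hope for better guarantees with a single dose variable and the Chebyshev property. In the following cases there is no gain.

**Theorem 4.1.** *Suppose that $k\le(m+1)/2$, or that $m=4$ and $k\le4$. For every $\varepsilon>0$, there is a real-analytic Chebyshev chain in which every maximin design for (2.3) satisfies $\operatorname{eff}_D^{[k]}\le\gamma_{k,m}+\varepsilon$.*

There is also no gain, asymptotically, for the largest model of a long chain. We prove this for the family of criteria
$$
\Phi_p(\xi)=\Bigl(\frac1m\sum_{i=1}^m\operatorname{eff}_i(\xi)^p\Bigr)^{1/p},\qquad -\infty\le p<0, \tag{4.1}
$$
which are of the type studied in [4]. Here $\Phi_p=0$ if some efficiency vanishes, and $\Phi_{-\infty}$ is the chain criterion.

**Theorem 4.2.** *Fix $p\in[-\infty,0)$ and put $s=p/(p-1)$, with $s=1$ for $p=-\infty$. The infimum of $\operatorname{eff}_D^{[m]}(\xi)$ over all regression systems and all $\Phi_p$-optimal designs $\xi$ is*
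$$
(1+o(1))\,\frac{\mathrm e\,s\log m}{m^{s}}\qquad\text{as } m\to\infty. \tag{4.2}
$$
*The infimum over real-analytic Chebyshev chains is also of the form (4.2). In particular, $\gamma_{m,m}\sim\mathrm e(\log m)/m$.*

By (2.4), a design that maximizes the geometric mean of the efficiencies, which corresponds to $p=0$, is $D$-optimal for the largest model. Theorem 4.2 shows that every fixed negative $p$ can lose a power of $m$. The harmonic mean, for example, has worst-case $D$-efficiency asymptotic to $\mathrm e(\log m)/(2\sqrt m)$.

## 5. The dose-response models

The criterion (2.6) never tests the parameters $a$ and $b$. We first describe what follows from this structure alone.

**Theorem 5.1.**

(a) *Suppose that no comparison in (2.2) tests the $i$th parameter, and let $\varepsilon>0$. There is a real-analytic regression system on $[0,T]$, all of whose subsystems are Chebyshev systems, in which every maximin design has $D$-efficiency at most $\varepsilon$ in every model containing $i$. For (2.6), this applies to all four models that are compared.*

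(b) *In any regression system with $m=4$, the maximum of (2.6) is at least $1/2$. Every maximin design for (2.6) has $D_s$-efficiency at least $2^{-1/2}$ for the last two parameters.*

Here the $D_s$-efficiency is $\{\det N(\xi)/\max_\zeta\det N(\zeta)\}^{1/2}$, where $N$ is the information matrix for the last two parameters with the first two as nuisance parameters. The bound $1/2$ comes from the classical argument for $D_s$-optimal designs [13].

By part (a), the high $D$-efficiencies in [8] depend on the particular functions (2.5). They also depend on the range $bT\le3$ for which they were tabulated, as the following inequality shows.

**Theorem 5.2.** *For the system (2.5), let $X=bT>1$ and*
$$
\kappa=\frac{\mathrm e^X-1-(\mathrm e-1)X}{\mathrm e^X-1+(\mathrm e+1)X}.
$$
*Every design $\xi$ on $[0,T]$ satisfies*
$$
\operatorname{eff}_D^{\{1,2\}}(\xi)+\kappa^2\operatorname{eff}_{\{1,2\},3}(\xi)\le1. \tag{5.1}
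$$
*In particular, the $D$-efficiency in the exponential model is at most $\frac12+2\mathrm eX\mathrm e^{-X}$ for every maximin design for (2.6). It is at most $4\mathrm eX\mathrm e^{-X}$ for every locally optimal design for testing $c=0$.*

Splitting the observations between the two locally optimal designs in proportions $1-v$ and $v$ gives efficiencies of at least $1-v$ and $v$. Since $\kappa\to1$ as $X\to\infty$, inequality (5.1) is asymptotically sharp. For a long dose range, no design does appreciably better on these two tasks than two separate experiments.

The case study in [8] has $b=0.1$ and $T=60$, so that $\kappa^2\approx0.852$. The designs tabulated there for $bT\le3$ have discrimination efficiencies of at least 0.68. By (5.1), any design that reaches this level in the case study has $D$-efficiency below 0.43 in the exponential model. For the allocation proposed in [8], with 7, 12, 13 and 28 animals at the doses 0, 3.6, 24 and 60, direct calculation gives about 0.32.

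## 6. Conclusions

Good estimation is not an automatic by-product of maximin discrimination. A complete chain of comparisons gives the best guarantee for the largest model among all criteria (2.2), and even this guarantee exceeds $1/m$ only by a logarithmic factor. A simple safeguard is to assign a fraction $v$ of the observations to the $D$-optimal design for the model of interest. This ensures $D$-efficiency at least $v$ in that model and retains at least a fraction $1-v$ of each discrimination efficiency.

Some questions remain open. For Chebyshev chains, we have found the exact constant only in the cases of Theorem 4.1. We do not claim that the constant $2^{-1/2}$ in Theorem 5.1(b) is sharp, or that the maximin designs for (2.6) approach the limiting bound $1/2$ in Theorem 5.2.

## Appendix: Proofs

Throughout, $r=m-k$ and $e_i$ is the $i$th unit vector. The *one-way layout* is the system $f(i)=e_i$ on the design space $[m]$. In this system, $\operatorname{eff}_{A,j}(\xi)$ is the weight of the point $j$.

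### A.1. Proof of Theorem 3.1

Let $\zeta$ be $D$-optimal for model $[k]$, and put $\beta_i=\operatorname{eff}_i(\zeta)\in(0,1]$ for $i\le k$. By (2.4),
$$
\operatorname{eff}_D^{[k]}(\xi)^k=\prod_{i\le k}\frac{\operatorname{eff}_i(\xi)}{\beta_i}\ge\frac{\alpha^k}{\beta_1\cdots\beta_k}.
$$
Since $Q$ is non-decreasing, it suffices to find $x$ such that
$$
1/\alpha-r\le x\qquad\text{and}\qquad\beta_1\cdots\beta_k\le1/Q(x). \tag{A.1}
$$

Choose designs $\zeta_i$ with $\operatorname{eff}_i(\zeta_i)=1$. For $u\ge0$, consider the measure
$$
u\zeta+\sum_{i\le k}(1-u\beta_i)_+\,\zeta_i+\sum_{i>k}\zeta_i .
$$
By superadditivity, its information for the $i$th comparison is at least $C_i(\zeta_i)$ for every $i$. Dividing by its total mass gives a design, and so
$$
1/\alpha-r\le u+\sum_{i\le k}(1-u\beta_i)_+ . \tag{A.2}
$$
If $\sum\beta_i\le1$, then (A.1) holds with $x=k$. This follows from (A.2) with $u=0$ and from the arithmetic-geometric mean inequality.

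Otherwise, order the values as $\beta_{(1)}\le\dots\le\beta_{(k)}$. Let $h$ be the largest index with $\sigma=\beta_{(1)}+\dots+\beta_{(h)}\le1$, so that $1\le h<k$. Put $\mu=\beta_{(h+1)}$ and $\lambda=(1-\sigma)/\mu\in[0,1)$. For $u=1/\mu$, the right-hand side of (A.2) equals $h+\lambda$. Moreover,
$$
\beta_1\cdots\beta_k\le\Bigl(\frac{1-\lambda\mu}{h}\Bigr)^h\mu .
$$
For fixed $\lambda$, this expression increases in $\mu$ while $\lambda\mu\le1/(h+1)$ and decreases afterwards. Its maximum over $(0,1]$ is therefore attained at
$$
\mu=\min\bigl\{1,\ 1/((h+1)\lambda)\bigr\} \tag{A.3}
$$
and equals $1/Q(h+\lambda)$. Hence (A.1) holds with $x=h+\lambda$, which proves (3.2).

We turn to equality. For $k=1$, use the one-way layout. For $k\ge2$, write $1/\alpha-r=h+\lambda$ with $1\le h<k$ and $0\le\lambda\le1$. Define $\mu$ by (A.3) and set
$$
\beta_1=\dots=\beta_h=\frac{1-\lambda\mu}h,\qquad\beta_{h+1}=\mu,\qquad\beta_i=1\quad(h+1<i\le m).
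$$
Then $\beta_1\le\mu$ and $\prod\beta_i=1/Q(h+\lambda)$. Let the design space consist of the cube $[-1,1]^k\times\{0\}^r$ and the points $z_i=\beta_i^{-1/2}e_i$, $i\le m$. Let $f_i$ be the $i$th coordinate.

The maximum of $C_i$ is $1/\beta_i$, so $\operatorname{eff}_i\le\beta_iM_{ii}$, with equality when $M$ is diagonal. On the whole design space,
$$
\sum_{i\le h}\beta_if_i^2+\lambda\beta_{h+1}f_{h+1}^2+\sum_{i>k}f_i^2\le1 .
$$
Integrating this inequality shows that the maximin value is at most $1/(h+\lambda+r)=\alpha$.

Now spread mass $\alpha/\mu$ uniformly over the points of the cube whose first $h+1$ coordinates are $\pm1$ and whose next $k-h-1$ coordinates are $\pm\sqrt\mu$. Add mass $\alpha(1-\beta_i/\mu)$ at $z_i$ for $i\le h$, and mass $\alpha$ at $z_i$ for $i>k$. The total mass is $\alpha(h+\lambda+r)=1$ and $M=\operatorname{diag}(\alpha/\beta_i)$. This design is therefore maximin, with value $\alpha$. The uniform design on the vertices of the cube has $M_{[k]}=I$, so our design has $D$-efficiency at most $\alpha Q(h+\lambda)^{1/k}$. By (3.2), equality holds. $\square$

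### A.2. Proofs of Theorem 3.2 and formula (3.4)

The lower bound in (a) follows from (3.2). For $k=1$, the one-way layout attains it. From now on let $k\ge2$.

*The minimum in (3.3).* On the second branch of (3.1), the logarithmic derivative of $Q(x)^{1/k}/(x+r)$ has the sign of $r+h-(k-1)\lambda$. The minimum over such a branch is therefore attained at an endpoint. The value $k/m$ at $x=k$ is at least the value $1/(r+1)$ at $x=1$. By continuity,
$$
\gamma_{k,m}=\inf\Bigl\{\frac{(h/(1-\lambda))^{h/k}}{h+\lambda+r}:\ 1\le h<k,\ 0<\lambda\le\frac1{h+1}\Bigr\}. \tag{A.4}
$$
For fixed $h$, this expression is log-convex in $\lambda$, with stationary point $(k-h(h+r))/(k+h)$. This gives Table 1.

On both branches of (3.1) we have $(\log Q)'\ge1$. Hence $Q(x)^{1/k}\ge1+(x-1)/k$ for $x\ge1$. If $k\le r+1$, the right-hand side is at least $(x+r)/(1+r)$. The minimum in (3.3) is then attained at $x=1$, which proves (3.4).

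*The construction.* We treat (a) and (b) together. Let $\tau_j$ be the largest weight of a comparison that tests $j$, with $\tau_j=0$ if there is none. In (a) all $\tau_j$ equal 1, and in (b) we take $k=m$. Fix $h$ and $\lambda$ as in (A.4), and put $\beta=(1-\lambda)/h$. Let $H\subset[k]$ consist of $h$ indices with the largest $\tau_j$, ties being broken arbitrarily. Let $\bar\tau$ be the mean of $\tau_j$ over $H$, and let $\tau_*\le\bar\tau$ be the maximum of $\tau_j$ over $[k]\setminus H$.

The design space consists of a finite *core* and of points $z_j$ with
$$
f(z_j)=\beta^{-1/2}e_j\quad(j\in H),\qquad f(z_j)=e_j\quad(j>k).
$$
We require that $f_1,\dots,f_k$ be orthonormal under the uniform distribution on the core, and that on the core
$$
\sum_{j\in H}f_j^2=h,\qquad f_j^2=1\quad(j\in[k]\setminus H),\qquad f_j=0\quad(j>k). \tag{A.5}
$$
The coordinate functions on $\{-1,1\}^k\times\{0\}^r$ provide such a core.

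We always have $C_{A,j}\le M_{jj}$, with equality when $M$ is diagonal. Hence, whatever $A$ is, the maximum of $C_{A,j}$ equals $1/\beta$ for $j\in H$ and 1 otherwise. A design with mass $u$ on the core and criterion value $\alpha$ therefore satisfies
$$
u\ge\alpha\tau_*,\qquad\beta\sum_{j\in H}M_{jj}\ge\alpha h\bar\tau,\qquad\sum_{j>k}M_{jj}\ge\alpha r. \tag{A.6}
$$
By (A.5), it also satisfies
$$
\lambda u+\beta\sum_{j\in H}M_{jj}+\sum_{j>k}M_{jj}=1 .
$$
Thus $\alpha\le\alpha_0=1/(\lambda\tau_*+h\bar\tau+r)$. The value $\alpha_0$ is attained by spreading mass $\alpha_0\tau_*$ uniformly on the core, placing mass $\alpha_0(\tau_j-\beta\tau_*)$ at $z_j$ for $j\in H$, and placing mass $\alpha_0$ at $z_j$ for $j>k$.

Since $\lambda>0$, every maximin design has equality in (A.6). The maximum of $\det M_{[k]}$ is at least 1. Hadamard's inequality and the arithmetic-geometric mean inequality now give, for every maximin design,
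$$
\operatorname{eff}_D^{[k]}\le\alpha_0\,\beta^{-h/k}\,\bar\tau^{h/k}\tau_*^{1-h/k}. \tag{A.7}
$$
In case (a), this is the expression in (A.4). In case (b), we have $r=0$ and $h+\lambda\le k$, so
$$
\bar\tau^{h/k}\tau_*^{1-h/k}\le\frac hk\bar\tau+\Bigl(1-\frac hk\Bigr)\tau_*\le\frac{h\bar\tau+\lambda\tau_*}{h+\lambda}.
$$
Hence the right-hand side of (A.7) is again at most the expression in (A.4). It remains to choose $h$ and $\lambda$ so that this expression is within $\varepsilon$ of its infimum. $\square$

### A.3. Two lemmas on sign changes

For a finite sequence $g$, let $S(g)$ be its number of sign changes after zeros are deleted. For a regression system on $\{1,\dots,J\}$, call a model $A$ *regular* if $S(g)\le|A|-1$ for every non-trivial combination $g$ of the $f_i$, $i\in A$. The first lemma uses the classical device of Gaussian smoothing [11, 12].

**Lemma A.1.** *Let $f$ be a regression system on $\{1,\dots,J\}$, and consider one of the criteria (2.2) or (4.1). There are real-analytic systems $f^\nu$ on $[0,T]$, $\nu>0$, with the following properties.*

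(i) *Every regular model of $f$ is a Chebyshev system for $f^\nu$.*

(ii) *If every optimal design for $f$ has $\operatorname{eff}_D^A\le\delta$, and $\varepsilon>0$, then for all large $\nu$ every optimal design for $f^\nu$ has $\operatorname{eff}_D^A\le\delta+\varepsilon$.*

*Proof.* After an affine change of variable, we may work on $[1,J]$. Put
$$
K_\nu(t,j)=\frac{\mathrm e^{-\nu(t-j)^2}}{\sum_{l=1}^J\mathrm e^{-\nu(t-l)^2}},\qquad f^\nu(t)=\sum_{j=1}^JK_\nu(t,j)f(j).
$$
The smoothed version of a combination $g$ is a positive function times $\sum_jg(j)\mathrm e^{-\nu j^2}z^j$, where $z=\mathrm e^{2\nu t}$. If $g\neq0$, Descartes' rule of signs shows that it has at most $S(g)$ zeros. This proves linear independence and (i).

For a design $\xi$ on $[1,J]$, define a design on $\{1,\dots,J\}$ by $\bar\xi(j)=\int K_\nu(t,j)\,\mathrm d\xi(t)$. Jensen's inequality gives
$$
M^\nu(\xi)\le M(\bar\xi) \tag{A.8}
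$$
in the Loewner order. Conversely, $M^\nu(\zeta)\to M(\zeta)$ as $\nu\to\infty$ for every design $\zeta$ on $\{1,\dots,J\}$. Mixing $\zeta$ with a small multiple of the uniform design makes $M(\zeta)$ positive definite, at the cost of a factor arbitrarily close to 1. At positive definite matrices, $C_{A,j}$ and $\det M_A$ are continuous. It follows that their maxima for $f^\nu$ converge to their maxima for $f$. It also follows that the lower limit of the optimal criterion value for $f^\nu$ is at least the optimal value for $f$.

Now let $\xi_\nu$ be optimal for $f^\nu$, and suppose that $\bar\xi_\nu\to\zeta$ along a sequence $\nu\to\infty$. By (A.8) and upper semicontinuity, the upper limit of each efficiency of $\xi_\nu$ is at most the corresponding efficiency of $\zeta$. The criterion is a continuous non-decreasing function of the efficiencies, so $\zeta$ is optimal for $f$. Hence $\limsup\operatorname{eff}_D^A(\xi_\nu)\le\delta$ along the sequence. Compactness of the set of designs on $\{1,\dots,J\}$ gives (ii). $\square$

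The second lemma concerns the Walsh functions [15]. Start with the single vector $(1)$. Given $W_1,\dots,W_{2^q}$ of length $2^q$, define vectors of length $2^{q+1}$ by
$$
W'_{2i-1}=(W_i,\overleftarrow{W_i}),\qquad W'_{2i}=(W_i,-\overleftarrow{W_i}),
$$
where the arrow denotes reversal. At each stage, the vectors are orthogonal and have entries $\pm1$.

**Lemma A.2.** *If $g=c_1W_1+\dots+c_nW_n\ne0$, then $S(g)\le n-1$. If equality holds, then $c_n\ne0$ and the first non-zero entry of $g$ has the sign of $c_n$.*

*Proof.* We use induction on $q$, the case $q=0$ being clear. Let $l=\lceil n/2\rceil$ and $c_{n+1}=0$. A combination of the longer vectors has the form $g=(y,\overleftarrow z)$, where
$$
y=\sum_{i\le l}(c_{2i-1}+c_{2i})W_i,\qquad z=\sum_{i\le l}(c_{2i-1}-c_{2i})W_i .
$$

Suppose that $n=2l$. Then $S(g)\le2(l-1)+1=n-1$. Equality forces $y$ and $z$ to be non-zero, to have $l-1$ sign changes each, and to end with opposite signs. They then also begin with opposite signs. By induction, $c_{n-1}+c_n$ and $c_{n-1}-c_n$ are non-zero and of opposite signs. The first of them therefore has the sign of $c_n$, and so does the first non-zero entry of $g$.

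Suppose that $n=2l-1$. If $c_n=0$, the even case gives $S(g)\le n-2$. If $c_n\ne0$, then $y$ and $z$ have the same last coefficient $c_n$. If both have $l-1$ sign changes, they begin with the same sign and hence end with the same sign, so no change occurs where they meet. Thus $S(g)\le2l-2$ in all cases. If equality holds, at least one of $y$ and $z$ has $l-1$ changes. Then the first or the last non-zero entry of $g$ has the sign of $c_n$. Since $S(g)$ is even, both do. $\square$

### A.4. Proof of Theorem 4.1

For $1\le n\le m$, define the *block system* $B_{n,m}$ as follows. The design space is a block of $2^q\ge n$ points, followed by $m-n$ single points. For $i\le n$, the function $f_i$ equals $W_i$ on the block and vanishes elsewhere. The functions $f_{n+1},\dots,f_m$ are the indicators of the single points. By Lemma A.2, every model $[k]$ is regular.

Consider a design with mass $u$ on the block and masses $v_{n+1},\dots,v_m$ at the single points. Then
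$$
\operatorname{eff}_i\le u\quad(i\le n),\qquad\operatorname{eff}_i=v_i\quad(i>n), \tag{A.9}
$$
with equality throughout if the design is uniform on the block. For $n=k$, every maximin design therefore has $u=1/(m-k+1)$. Hadamard's inequality gives $\operatorname{eff}_D^{[k]}\le u$. By (3.4) and Lemma A.1, this settles the case $k\le(m+1)/2$.

It remains to treat $m=4$ with $k=3$ and $k=4$. We use the construction of Section A.2 with particular cores and orderings. With $\rho=\beta^{-1/2}$, let $f_1,\dots,f_4$ be the rows of
$$
\begin{pmatrix}0&1&1&1&1&0\\0&1&1&-1&-1&0\\\rho&1&-1&-1&1&0\\0&0&0&0&0&1\end{pmatrix}
\qquad\text{or}\qquad
\begin{pmatrix}0&1&1&0&1&1\\0&1&1&0&-1&-1\\\rho&\sqrt2&-\sqrt2&0&0&0\\0&0&0&\rho&\sqrt2&-\sqrt2\end{pmatrix}.
$$

The first system has $k=3$, $H=\{3\}$ and core $\{2,3,4,5\}$. For $\lambda=1/4$, the bound (A.7) equals $\gamma_{3,4}$. On the core, the first three rows are $W_1,W_2,W_3$. By Lemma A.2, the initial entry $\rho c_3$ adds no sign change when the core already has two. The final entry $c_4$ adds at most one. Hence all models of the chain are regular.

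The second system has $k=4$, $H=\{3,4\}$ and core $\{2,3,5,6\}$. As $\lambda\to0$, the bound (A.7) tends to $2^{-1/2}$. A combination of the rows consists of two triples of the form $(\rho c,\ y+\sqrt2c,\ y-\sqrt2c)$, with $c=c_3$ and $c=c_4$, respectively. Such a triple has at most one sign change, and none if $c=0$. At most one further change occurs between the triples, and the first row alone has none. Hence all models of the chain are regular. Lemma A.1 completes the proof. $\square$

### A.5. Proof of Theorem 4.2

*Lower bound.* First let $p$ be finite. Let $\xi$ be $\Phi_p$-optimal and put $a_i=\operatorname{eff}_i(\xi)>0$. For any design $\zeta$, the efficiencies of $(1-\varepsilon)\xi+\varepsilon\zeta$ are at least $(1-\varepsilon)a_i+\varepsilon\operatorname{eff}_i(\zeta)$. Optimality of $\xi$ and differentiation at $\varepsilon=0$ give
$$
\sum_iy_i\operatorname{eff}_i(\zeta)\le1,\qquad\text{where}\quad y_i=\frac{a_i^{p-1}}{\sum_ja_j^p}.
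$$
Taking $\zeta$ optimal for the $i$th comparison shows that $y_i\le1$. Taking $\zeta$ to be $D$-optimal for model $[m]$, with efficiencies $\beta_i\in(0,1]$, shows that $\sum y_i\beta_i\le1$.

Since $\sum y_ia_i=1$ and $s-1=1/(p-1)$, we have $a_i=y_i^{s-1}/\sum_jy_j^s$. By (2.4) and the arithmetic-geometric mean inequality,
$$
\frac1{\operatorname{eff}_D^{[m]}(\xi)}=\Bigl(\sum_jy_j^s\Bigr)\prod_i(y_i\beta_i)^{(1-s)/m}\prod_i\beta_i^{s/m}\le m^{s-1}\Bigl(\sum_jy_j^s\Bigr)\prod_i\beta_i^{s/m}.
$$
Put $\delta=(\log m)^{-2/s}$, and let $h$ be the number of indices with $y_i>\delta$. The corresponding $\beta_i$ sum to at most $1/\delta$. With the convention $0^0=1$, it follows that
$$
\frac1{\operatorname{eff}_D^{[m]}(\xi)}\le m^{s-1}\Bigl(h+\frac m{\log^2m}\Bigr)\min\bigl\{1,(h\delta)^{-sh/m}\bigr\}. \tag{A.10}
$$
For $p=-\infty$, (3.3) gives $1/\gamma_{m,m}\le\max_{1\le h\le m}(h+1)h^{-h/m}$. So (A.10) also holds in this case, for large $m$ and some $h$.

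If $h\le m/\log^2m$, the right-hand side of (A.10) is at most $2m^s/\log^2m$. Otherwise, $\log(h\delta)\ge L$, where $L=\log m-(2+2/s)\log\log m$ is positive for large $m$. Since $h\mathrm e^{-shL/m}\le m/(\mathrm esL)$, in both cases
$$
\frac1{\operatorname{eff}_D^{[m]}(\xi)}\le\frac{m^s}{\mathrm esL}+\frac{2m^s}{\log^2m}=(1+o(1))\frac{m^s}{\mathrm es\log m}.
$$

*Upper bound.* Use the block system $B_{n,m}$ with $h=\lfloor m/(s\log m)\rfloor$ and $n=m-h$. For finite $p$, (A.9) shows that the masses of an optimal design minimize the strictly convex function $nu^p+\sum v_i^p$. Hence
$$
v_i=v=\frac1{n^{1-s}+h},\qquad u=n^{1-s}v .
$$
The same formulas hold for $p=-\infty$. Hadamard's inequality gives $\det M\le u^nv^h$. The design with mass $n/m$ spread uniformly on the block and mass $1/m$ at each single point has determinant $(n/m)^nm^{-h}$. Every $\Phi_p$-optimal design therefore satisfies
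$$
\operatorname{eff}_D^{[m]}\le mv\,n^{-sn/m}\le\frac mh\,n^{-s}\,n^{sh/m}\le\frac{\mathrm em}{h\,n^s}=(1+o(1))\frac{\mathrm es\log m}{m^s}.
$$
Lemma A.1, with $\varepsilon=m^{-2}$, transfers this bound to Chebyshev chains. $\square$

### A.6. Proof of Theorem 5.1

(a) In the one-way layout, every model is regular. A maximin design puts no mass at the point $i$, because deleting that mass and renormalizing would increase the criterion. Its $D$-efficiency is therefore zero in every model containing $i$. Now apply Lemma A.1.

(b) The matrix $N(\xi)$ is defined by
$$
y^\top N(\xi)y=\min_{g\in\operatorname{span}\{f_1,f_2\}}\int(y_1f_3+y_2f_4-g)^2\,\mathrm d\xi,
$$
and it is concave in $\xi$. Each of the four informations in (2.6) is a non-decreasing homogeneous function of $N$. Moreover,
$$
\det N=C_{\{1,2\},3}\,C_{\{1,2,3\},4}=C_{\{1,2\},4}\,C_{\{1,2,4\},3}. \tag{A.11}
$$
Let $\zeta$ maximize $\det N$. Concavity and differentiation give $\operatorname{tr}N(\zeta)^{-1}N(\xi)\le2$ for every $\xi$, and hence $N(\xi)\le2N(\zeta)$. The smallest of the four efficiencies of $\zeta$, say $\beta$, is therefore at least $1/2$.

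A maximin design $\xi$ has all four efficiencies at least $\beta$. Use the factorization in (A.11) that contains a comparison for which $\zeta$ has efficiency $\beta$. It gives $\det N(\xi)/\det N(\zeta)\ge\beta^2/\beta\ge1/2$. $\square$

### A.7. Proof of Theorem 5.2

Put $x=bt\in[0,X]$ and
$$
\ell_0(x)=(1-x)\mathrm e^{-x},\qquad\ell_1(x)=x\mathrm e^{1-x},\qquad\ell_2=1-\ell_0-\ell_1 .
$$
The functions $\ell_0,\ell_1$ form the Lagrange basis of $V=\operatorname{span}\{f_1,f_2\}$ at the points $0$ and $1$, and $\ell_2-f_3\in V$. Direct calculation gives
$$
1-\ell_0^2-\ell_1^2-\ell_2^2=2\mathrm e^{-2x}\bigl\{(\mathrm e^x-\mathrm ex)\bigl(1+(\mathrm e-1)x\bigr)-(1-x)^2\bigr\}.
$$
By Taylor's formula,
$$
\mathrm e^x-\mathrm ex=(1-x)^2\int_0^1(1-y)\mathrm e^{1+y(x-1)}\,\mathrm dy .
$$
The integral equals 1 at $x=0$ and increases with $x$. Hence $\ell_0^2+\ell_1^2+\ell_2^2\le1$ for $x\ge0$. The numbers $w_i=\int\ell_i^2\,\mathrm d\xi$ therefore satisfy
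$$
w_0+w_1+w_2\le1. \tag{A.12}
$$

In the basis $\ell_0,\ell_1$, the design with equal weights at $0$ and $1$ has determinant $1/4$. By Hadamard's inequality,
$$
\operatorname{eff}_D^{\{1,2\}}(\xi)\le2\sqrt{w_0w_1}\le w_0+w_1 .
$$

The functional $g\mapsto g(X)-\ell_0(X)g(0)-\ell_1(X)g(1)$ vanishes on $V$ and takes the value $\ell_2(X)>0$ at $\ell_2$. Let $\zeta$ have weights proportional to $1$, $|\ell_0(X)|$ and $\ell_1(X)$ at the points $X$, $0$ and $1$. By the Cauchy–Schwarz inequality,
$$
C_{\{1,2\},3}(\zeta)\ge\Bigl(\frac{\ell_2(X)}{1+|\ell_0(X)|+\ell_1(X)}\Bigr)^2=\kappa^2 .
$$
Since $C_{\{1,2\},3}(\xi)\le w_2$, we obtain $\kappa^2\operatorname{eff}_{\{1,2\},3}(\xi)\le w_2$. Now (5.1) follows from (A.12).

Finally, $1-\kappa^2\le2(1-\kappa)\le4\mathrm eX\mathrm e^{-X}$. A locally optimal design for testing $c=0$ has $\operatorname{eff}_{\{1,2\},3}=1$. By Theorem 5.1(b), a maximin design for (2.6) has $\operatorname{eff}_{\{1,2\},3}\ge1/2$. Substituting these values in (5.1) gives the last two assertions. $\square$
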